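# Dominance Chains of Approximate Karush–Kuhn–Tucker Points in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** An approximate Karush–Kuhn–Tucker (AKKT) point of a nonconvex multiobjective problem may be strictly dominated by a second one, the second by a third, and so on. We ask whether such chains must end. For continuously differentiable problems definable in an o-minimal structure, we prove that their length is bounded, without any constraint qualification, when the multipliers satisfy a sign condition. Under approximate complementarity, the length is bounded for all such problems if and only if the structure is polynomially bounded. In that case the error estimate of convex programming holds between approximate solutions at every tolerance, after a partition into a bounded number of classes. We also bound the chains of local efficient solutions of arbitrary definable problems. Among closed, convex, pointed, solid semialgebraic ordering cones, this last property characterizes the polyhedral ones. The main tool turns long chains in a definable set into coordinatewise monotone paths.

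**Keywords** Sequential optimality conditions · Nondominated sorting · O-minimal structures · Monotone paths · Vector optimization problems

**Mathematics Subject Classification** 90C29 · 90C46 · 03C64

## 1 Introduction

Sequential optimality conditions hold at local solutions without constraint qualifications, and they justify the stopping tests of many algorithms [1, 2]. Giorgi, Jiménez and Novo [3] introduced the AKKT condition for multiobjective problems, together with five side conditions on the multipliers, called (E1), (E2), (SGN), (CVG) and (SCZ). Tuyen, Yao and Wen [4] treated locally Lipschitz data.

For convex problems, an AKKT point satisfying (SCZ) is a weak efficient solution [3, Theorem 3.2], so no such point strictly dominates another. Without convexity, sufficiency fails [3, Example 3.2], and it is natural to ask how much of it survives. Suppose that we discard the nondominated AKKT points, then the nondominated ones among those that remain, and so on, as in nondominated sorting [5]. *Does this process end, and which side conditions make it end?*

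The closest results that we know concern dimension. Sard theorems hold for tame set-valued maps [6], and Yomdin [7] bounded the size of sets of near-critical values. Kim, Pham and Tuyen [8] placed the Pareto values of a polynomial map with $p$ components in a semialgebraic set of dimension at most $p-1$. Lovison and Pecci [9] studied stratifications of Pareto sets. For $p\ge2$, a dimension bound does not limit dominance, since a single curve can be an infinite chain. To our knowledge, bounds on dominance chains have not been obtained even for local efficient solutions of polynomial problems.

In this paper, we answer the question for problems definable in an o-minimal structure, which include all semialgebraic problems.

In Sect. 3 we prove that a long chain in a definable set forces a monotone path in that set. This bounds the chains of local efficient solutions, with no continuity assumption. We then show that, for every nonpolyhedral semialgebraic ordering cone, some polynomial problem in one variable has an infinite chain of local efficient solutions. The finiteness is therefore a property of the order, and not a consequence of Sard's theorem.

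In Sect. 4 we study AKKT points of $C^1$ problems. We determine exactly which combinations of the five side conditions give chains of bounded length. In polynomially bounded structures, we also obtain a version that is uniform in the tolerances. For polynomials of degree at most $d$ in $n$ variables, with $m$ inequalities and $r$ equalities, the bounds are at most $C(n,d)\,p\,(p+m+r)^n$. The exponent $n$ is optimal with respect to $m$ when $d\ge2$. We do not compute $C(n,d)$.

## 2 Preliminaries

Inequalities $y\le z$ and $y<z$ between vectors are componentwise. A *box* is a set $[\alpha,\beta]:=\{y:\alpha\le y\le\beta\}$, possibly degenerate. We write $\operatorname{sign}y$ for the vector of signs of the coordinates of $y$, and $y_I:=(y_j)_{j\in I}$. The norm is Euclidean and $\Delta$ is the unit simplex of $\mathbb R^p$.

We consider the problem

$$\text{(MOP)}\qquad \min f(x)\quad\text{subject to}\quad x\in S:=\{x\in\mathbb R^n: g(x)\le0,\ h(x)=0\},$$

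where $f$, $g$, $h$ are $C^1$ maps from $\mathbb R^n$ to $\mathbb R^p$, $\mathbb R^m$, $\mathbb R^r$. We put $G:=(g,h)$ and, for $\lambda\in\Delta$ and $\nu=(\mu,\tau)\in\mathbb R^m_+\times\mathbb R^r$,

$$\nabla L(x,\lambda,\nu):=\sum_{l=1}^p\lambda_l\nabla f_l(x)+\sum_{j=1}^{m+r}\nu_j\nabla G_j(x).$$

A point $x^0\in S$ is a *local efficient* solution iff no nearby $x\in S$ satisfies $f(x)\le f(x^0)$ and $f(x)\ne f(x^0)$. It is a *local weak efficient* solution iff no nearby $x\in S$ satisfies $f(x)<f(x^0)$.

**Definition 2.1** ([3]) A point $x^0\in S$ is an *AKKT point* iff there are $x^k\to x^0$, $\lambda^k\in\Delta$ and $\nu^k=(\mu^k,\tau^k)\in\mathbb R^m_+\times\mathbb R^r$ such that $\nabla L(x^k,\lambda^k,\nu^k)\to0$, and $\mu_j^k=0$ for large $k$ whenever $g_j(x^0)<0$.

The side conditions of [3] are imposed on these sequences:

- (E1) $\mu^k=b_k\,g(x^k)_+$ and $\tau^k=c_k\,h(x^k)$, with $b_k,c_k>0$ and $(\cdot)_+$ the positive part;
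- (E2) $f_l(x^k)-f_l(x^0)+\sum_j\nu^k_jG_j(x^k)\le0$ for all $k,l$;
- (SGN) $\nu_j^kG_j(x^k)\ge0$ for all $k,j$;
- (CVG) $\nu_j^kG_j(x^k)\to0$ for all $j$;
- (SCZ) $\sum_j\nu_j^kG_j(x^k)\to0$.

Clearly, (E1) implies (SGN), and (CVG) implies (SCZ). Condition (CVG) is the complementarity condition of [2].

**Definition 2.2** The *height* of $A\subset\mathbb R^n$ is the supremum of the integers $N$ for which there are $x^1,\dots,x^N\in A$ with $f(x^1)<\dots<f(x^N)$.

The height is at most $N$ iff $A$ is exhausted by removing, $N$ times, the points that no remaining point strictly dominates. For $p=1$ it is the number of values of $f$ on $A$.

We fix an o-minimal expansion of the real field, and *definable* refers to it. The structure is *polynomially bounded* iff every definable function $\mathbb R\to\mathbb R$ is $O(t^a)$ as $t\to+\infty$, for some $a$. The semialgebraic and the globally subanalytic structures are polynomially bounded.

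A *definable family* $(Z_\theta)$ consists of the fibres of a definable set. A *definable family of problems* is one whose data are definable jointly in $(\theta,x)$. A single definable problem is such a family, and so are all polynomial problems with given $n,p,m,r,d$.

Parts (i)–(iv) of the next proposition can be found in [10, 11], and part (v) in [12].

**Proposition 2.1**

(i) *A definable set $A$ is a finite disjoint union of locally closed definable $C^2$ submanifolds (cells), which can be chosen compatible with finitely many definable subsets. For semialgebraic sets the cells can be chosen analytic. If $A\ne\emptyset$, then $\dim(\operatorname{cl}A\setminus A)<\dim A$.*

(ii) *The members of a definable family have a uniformly bounded number of connected components. These are path connected and form a definable family.*

(iii) *If $B$ is definable and $z\in\operatorname{cl}B\setminus B$, there is a continuous path $\gamma$ with $\gamma(0)=z$ such that, for small $t>0$, $\gamma(t)\in B$, $\gamma$ is $C^1$ and $\operatorname{sign}\gamma'(t)$ is constant.*

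(iv) *A definable family of nonempty sets has a definable selection.*

(v) *If the structure is not polynomially bounded, then $\exp$ is definable.*

## 3 Dominance Chains in Definable Sets

An *arc* is a $C^1$ path on a compact interval, each coordinate of which is constant or has nowhere vanishing derivative. We identify it with its image. It is *increasing* iff no coordinate decreases.

We first construct arcs in manifolds whose tangent spaces keep the same position relative to the coordinate axes.

**Definition 3.1** Let $M\subset\mathbb R^q$ be a definable $C^2$ submanifold, and put $T_y^I:=\{v\in T_yM:v_I=0\}$ for $I\subset\{1,\dots,q\}$. We say that $M$ has *constant type* iff the set $\{\operatorname{sign}v:v\in T_yM\}$ and all the numbers $\dim T^I_y$ are locally constant in $y$.

**Lemma 3.1** *Let $M$ have constant type, let $B\subset M$ be definable, and let $z\in M\cap(\operatorname{cl}B\setminus B)$. Then there are $\bar y\in B$ and a $C^1$ tangent vector field $\xi$ on a neighborhood of $z$ in $M$ such that $\operatorname{sign}\xi\equiv\operatorname{sign}(\bar y-z)$.*

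*Proof* Take $\gamma$ from Proposition 2.1(iii) and $\bar y:=\gamma(t)$ with $t>0$ small. Then $\sigma:=\operatorname{sign}(\bar y-z)=\operatorname{sign}\gamma'(t)$ is the sign of a tangent vector at $\bar y$. Hence it is also the sign of some $v\in T_zM$.

Let $I:=\{j:\sigma_j=0\}$. Near $z$, the spaces $T_y^I$ have constant dimension, so they form a $C^1$ vector bundle. Any $C^1$ section through $v$ has sign $\sigma$ near $z$. □

The next lemma passes from local to global connectedness, in the manner of Atiyah's argument for moment maps [13]. Its conclusion is close to the defining property of the monotone cells of Basu, Gabrielov and Vorobjov [14].

**Lemma 3.2** *Let $M$ have constant type, let $Q$ be a box such that $M\cap Q$ is compact, and let $K$ be a connected component of $M\cap Q$. Then $K\cap Q'$ is connected or empty for every box $Q'\subset Q$.*

*Proof* If $K\cap Q'$ is connected and nonempty, it is a component of the compact set $M\cap Q'$. We may therefore move one face of $Q=[\alpha,\beta]$ at a time. By symmetry, it suffices to prove that $K_c:=K\cap\{y_l\le c\}$ is connected or empty for all $l$ and $c$. Fix $l$ and put $K_{<c}:=K\cap\{y_l<c\}$.

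*Claim.* If $z\in\operatorname{cl}K_{<c}$ and $z_l=c$, then there are a neighborhood $U$ of $z$ and a component $A$ of $K_{<c}$ such that $U\cap K_{<c}\subset A$ and $U\cap K_c\subset\operatorname{cl}A$.

Indeed, apply Lemma 3.1 to $B=K_{<c}$. Since $\bar y\in Q$ and $\bar y_l<c$, the field $\xi$ satisfies

$$\xi_l<0,\qquad \xi_j\ge0\ \text{ if }z_j=\alpha_j,\qquad \xi_j\le0\ \text{ if }z_j=\beta_j.$$

Let $\Phi_t$ be its flow. For a small $t_0>0$ and all $y\in K$ near $z$, the trajectory $\Phi_t(y)$, $0\le t\le t_0$, stays in $Q$, hence in $K$. Its $l$th coordinate strictly decreases.

Let $A$ be the component of $K_{<c}$ containing $\Phi_{t_0}(z)$. It is open in $K$ by Proposition 2.1(ii). Thus $\Phi_{t_0}(y)\in A$ for all $y\in K_c$ near $z$. For such $y$, connectedness gives $\Phi_t(y)\in A$ for $0<t\le t_0$, and also for $t=0$ if $y_l<c$. This proves the claim.

Now let $a,b\in K_c$. Let $c^*$ be the infimum of the numbers $c'$ such that $a$ and $b$ lie in one component of $K_{c'}$. A decreasing intersection of compact connected sets is connected, so $a$ and $b$ lie in one component of $K_{c^*}$.

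Suppose that $c^*>c$, and let $A$ be the component of $K_{<c^*}$ containing $a$. Then $\operatorname{cl}A$ is open in $K_{c^*}$. At its points with $z_l<c^*$ this is clear, and at those with $z_l=c^*$ it follows from the claim. Hence $b\in\operatorname{cl}A$, and $b\in A$ because $b_l<c^*$. A path from $a$ to $b$ in $A$ lies in some $K_{c'}$ with $c'<c^*$, a contradiction. Therefore $c^*\le c$. □

**Lemma 3.3** *Under the assumptions of Lemma 3.2, any $a,b\in K$ with $a\le b$ are joined by a concatenation of at most $q$ increasing arcs. Each of these arcs is a connected component of the intersection of $M$ with a box.*

*Proof* We may assume that $M$ is connected and $a\ne b$. By Lemma 3.2, $a$ is not isolated in $K\cap[a,b]$. Lemma 3.1 then gives a nonzero $v\in T_aM$ with $v\ge0$ and $v_j=0$ whenever $a_j=b_j$.

Choose such a $v$ with minimal support, and let $I:=\{j:v_j=0\}$. Then $\dim T_a^I=1$. Otherwise we could move $v$ along an independent vector of $T_a^I$, or its opposite, until a first further coordinate vanishes.

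By the constant rank theorem, $\Gamma:=\{y\in M:y_I=a_I\}$ is a one-dimensional $C^2$ submanifold. Since $M$ has constant type, $\Gamma$ carries a $C^1$ unit tangent field of sign $\operatorname{sign}v$. Follow this field from $a$. On the compact set $\Gamma\cap[a,b]$, the coordinates outside $I$ increase at a rate bounded away from zero. So we reach a first point $a'\le b$ with $a'_j=b_j$ for some $j\notin I$.

The arc from $a$ to $a'$ is open and closed in $M\cap[a,a']=\Gamma\cap[a,a']$, because its prolongations leave this box. Moreover, $a'\in K$ agrees with $b$ in more coordinates than $a$ does. Repeating the construction, we reach $b$ in at most $q$ steps. □

**Proposition 3.1** *Let $(V_\theta)$ be a definable family of closed subsets of $\mathbb R^q$. There are an integer $N\ge2$ and a definable family $\mathcal A$ with the following property. If $a^1\le\dots\le a^N$ belong to $V_\theta$, then, for some $i<N$, the set $V_\theta\cap[a^1,a^N]$ contains a path from a point $\le a^i$ to a point $\ge a^{i+1}$. This path consists of at most $q$ increasing arcs from $\mathcal A$.*

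*Proof* We use induction on $k:=\max_\theta\dim V_\theta$. For a family of empty sets there is nothing to prove.

Let $M_\theta$ be the set of points near which $V_\theta$ is a $k$-dimensional $C^2$ submanifold of constant type. The sets $M_\theta$ and $W_\theta:=V_\theta\setminus M_\theta$ form definable families, and $W_\theta$ is closed.

We also have $\dim W_\theta<k$. To see this, decompose $V_\theta$ into cells, and refine the $k$-dimensional ones according to the finitely many possible types. A point of a $k$-dimensional cell of the refinement lies in $M_\theta$ unless it is in the closure of another cell. Proposition 2.1(i) gives the assertion.

Let $N'$ and $\mathcal A'$ be given by the induction hypothesis for $(W_\theta)$. Let $B\ge1$ bound the number of components of $V_\theta\cap Q$ for all $\theta$ and all boxes $Q$. Put $N:=(B+1)N'$. Let $\mathcal A$ consist of $\mathcal A'$ and the components of all the sets $M_\theta\cap Q$.

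Divide $a^1,\dots,a^N$ into $N'$ consecutive blocks of $B+1$ points. Let $Q_j$ be the box spanned by the first and last points of the $j$th block. There are two possibilities.

(a) Some $Q_j$ misses $W_\theta$. Then $M_\theta\cap Q_j=V_\theta\cap Q_j$ is compact, and two points $a^i\le a^{i'}$ of the block, with $i<i'$, lie in the same component. Lemma 3.3 gives the path.

(b) Every $Q_j$ contains a point $w^j\in W_\theta$. Then $w^j\le a^i\le a^{i+1}\le w^{j+1}$, where $i=j(B+1)$. The induction hypothesis, applied to $w^1\le\dots\le w^{N'}$, gives the path. □

We now remove the assumptions that the sets are closed and the points ordered.

**Theorem 3.1** *Let $(Z_\theta)$ be a definable family of subsets of $\mathbb R^q$. There are an integer $N$ and a definable family $\mathcal A$ such that, for every $\theta$ and all $a^1,\dots,a^N\in Z_\theta$, there exist $i<N$ and a path $\gamma:[0,1]\to Z_\theta$ with the following properties.*

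(i) *The path consists of at most $q+1$ arcs from $\mathcal A$.*

(ii) *Each coordinate $\gamma_j$ is monotone, with values between the least and the greatest of $a_j^1,\dots,a_j^N$.*

(iii) *For every $j$ such that $a^1_j\le\dots\le a^N_j$, the function $\gamma_j$ is nondecreasing, $\gamma_j(0)\le a^i_j$ and $\gamma_j(1)\ge a_j^{i+1}$.*

*Proof* Decompose $\{(\theta,y):y\in Z_\theta\}$ into cells. For each cell $C$, consider the graph over $C$ of $1/\operatorname{dist}(\cdot,\operatorname{cl}C\setminus C)$, or of the constant $1$ if $C$ is closed. This graph is closed. Its fibres form a definable family of closed subsets of $\mathbb R^{q+1}$ that project onto the fibres of $C$.

Apply Proposition 3.1 to the finitely many families obtained from these by changing the signs of some coordinates. Let $N_0$ be the largest integer obtained. Let $\mathcal A$ consist of the projections to $\mathbb R^q$ of the members of the resulting families, with signs restored.

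By the Erdős–Szekeres theorem [15], every real sequence of length $(k-1)^2+1$ has a monotone subsequence of length $k$. We use the pigeonhole principle once and this theorem $q+1$ times. For $N$ large enough, we obtain a subsequence of $N_0$ points in one cell whose lifts are monotone in every coordinate.

Change the signs of those coordinates in which the lifted subsequence fails to be nondecreasing. The coordinates in (iii) are not among them. Apply Proposition 3.1, restore the signs and project. The resulting path satisfies (i)–(iii). □

**Remark 3.1** For $y\in\mathbb R^p$, let $\widehat y$ be the vector formed by all the coordinates $y_l$ and all the differences $y_l-y_{l'}$. If every coordinate of $\widehat y(t)$ is monotone along a path, then the relation "$y_{l'}-y_l$ is nondecreasing" is a total preorder on the indices. So there is a *slowest index* $l$, for which $y_{l'}-y_l$ is nondecreasing for every $l'$.

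Our first application needs no differentiability, nor even continuity.

**Theorem 3.2** *Consider a definable family of sets $S_\theta\subset\mathbb R^n$ and maps $f_\theta:S_\theta\to\mathbb R^p$. There is an integer $N$ such that the following statements hold for each problem of minimizing $f=f_\theta$ on $S_\theta$.*

(i) *If $x^1,\dots,x^k$ are local efficient solutions with $f(x^i)\le f(x^{i+1})$ and $f(x^i)\neq f(x^{i+1})$ for all $i<k$, then $k\le N$.*

(ii) *The set of local weak efficient solutions has height at most $N$.*

*Proof* For (i), apply Theorem 3.1 to the definable family of sets $\{(x,f(x)):x\text{ is a local efficient solution}\}$. A long chain yields a path $(x(t),y(t))$ in one of them, with $y$ nondecreasing and $y(0)\ne y(1)$. Let $t^*>0$ be the first time at which $y(t^*)=y(1)$. The points $x(t)$, $t<t^*$, dominate $x(t^*)$ and converge to it, a contradiction.

For (ii), use the points $(x,\widehat{f(x)})$, with $x$ a local weak efficient solution. A long chain yields a path with $y(0)<y(1)$. Let $l$ be a slowest index and $t^*>0$ the first time at which $y_l(t^*)=y_l(1)$. Then $y(t)<y(t^*)$ for all $t<t^*$, again a contradiction. □

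Next we show that Theorem 3.2 singles out the polyhedral orders. For an ordering cone $K$, the relations $y\le z$ and $y<z$ are replaced by $z-y\in K$ and $z-y\in\operatorname{int}K$. The construction perturbs a phenomenon familiar from Lorentzian geometry: a curve with lightlike tangents can have timelike chords.

**Theorem 3.3** *Let $K\subset\mathbb R^p$ be a closed, convex, pointed semialgebraic cone with nonempty interior.*

(i) *If $K$ is polyhedral, Theorem 3.2 holds for the order defined by $K$.*

(ii) *If $K$ is not polyhedral, there are a polynomial map $f:\mathbb R\to\mathbb R^p$ and local efficient solutions $t_k\downarrow0$ of the unconstrained problem such that $f(t_k)-f(t_{k+1})\in\operatorname{int}K$ for all $k$.*

*Proof* (i) Write $K=\{y:Ay\ge0\}$, where $A$ is injective and has no zero row, and apply Theorem 3.2 to $Af$.

(ii) By Proposition 2.1(i), the boundary $\partial K$ has a dense, relatively open semialgebraic subset $R$, with $0\notin R$, that is an analytic hypersurface. At $y\in R$, the cone has a unique supporting hyperplane. Its inner unit normal $u(y)$ is analytic in $y$.

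If $z\notin K$, the open segments from $z$ to points of $\operatorname{int}K$ meet $\partial K$ in a nonempty relatively open set. So one of them meets $R$, at a point $y$ with $\langle u(y),z\rangle<0$. Hence

$$K=\{z:\langle u(y),z\rangle\ge0\ \text{ for all }y\in R\}.$$

As $R$ has finitely many components and $K$ is not polyhedral, $u$ is not locally constant. We may thus choose an analytic curve $\gamma:\,]-1,1[\,\to R$ with $(u\circ\gamma)'(0)\ne0$.

Put $\Gamma(t):=\int_0^t\gamma(s)\,ds$. For $t>0$ we have $\Gamma(t)\in\operatorname{int}K$. Otherwise a supporting functional would vanish at $\Gamma(t)$, hence on $\gamma([0,t])$, and $u\circ\gamma$ would be constant on $[0,t]$. The function $\operatorname{dist}(\Gamma(t),\partial K)$ is globally subanalytic on $[0,1/2]$. By polynomial boundedness, it is at least $t^a$ for some integer $a\ge1$ and all small $t>0$.

Fix $e\in\operatorname{int}K$. Let $T$ be the Taylor polynomial of $\Gamma$ at $0$ of degree $a+1$, and define $f(t):=T(t)-t^{a+1}e$. Then

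$$f(t)=\Gamma(t)+O(t^{a+1}),\qquad f'(t)=\gamma(t)-(a+1)t^ae+O(t^{a+1}).$$

For small $t>0$, the first formula gives $f(t)\in\operatorname{int}K$. The second gives $\langle u(\gamma(t)),f'(t)\rangle<0$, so $f'(t)\notin K$. Also $f'(t)\notin-K$, because $f'(t)\to\gamma(0)\notin-K$.

The difference quotients of $f$ near such a $t$ therefore lie outside $K\cup(-K)$, and $t$ is a local efficient solution. Finally, $f(0)=0$, so we can choose each $t_{k+1}<t_k/2$ with $f(t_k)-f(t_{k+1})\in\operatorname{int}K$. □

**Example 3.1** Let $K=\{y\in\mathbb R^3:y_1,y_3\ge0,\ 3y_2^2\le4y_1y_3\}$ and $f(t)=(t,t^2,t^3-t^4)$. For $0<t<1/4$ one has $f'(t)\notin K\cup(-K)$ and $f(t)\in\operatorname{int}K$. So there is an infinite chain of local efficient solutions, although all values of $f$ lie on a curve in $\mathbb R^3$.

## 4 Dominance Chains of AKKT Points

We return to (MOP) with the componentwise order. No constraint qualification is assumed, and the multipliers may be unbounded.

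**Theorem 4.1** *For every definable family of problems (MOP), there is an integer $N$ such that, in each problem, the set of AKKT points satisfying (SGN) has height at most $N$.*

*Proof* Consider an AKKT point satisfying (SGN). After passing to a subsequence, the disjoint sets

$$P:=\{j:\nu_j^kG_j(x^k)>0\},\qquad O:=\{j:G_j(x^k)=0\}$$

do not depend on $k$. Then $\nu_j^k=0$ for $j\notin P\cup O$. A constraint with $j\in P$ is active at the limit point, so $0<|G_j(x^k)|\to0$. There are at most $3^{m+r}$ pairs $(P,O)$. It suffices to bound the chains whose points share one pair.

For $\varepsilon>0$, let $Z_{\theta,\varepsilon}$ be the set of vectors $\big(x,\widehat{f(x)},(G_j(x)^2)_{j\in P}\big)$ such that $G_j(x)=0$ for $j\in O$ and, for some $(\lambda,\nu)$,

$$\|\nabla L(x,\lambda,\nu)\|\le\varepsilon,\qquad \nu_jG_j(x)>0\ \ (j\in P),\qquad \nu_j=0\ \ (j\notin P\cup O).\tag{1}$$

Let $N$ be given by Theorem 3.1 for this family. It depends on neither $\theta$ nor $\varepsilon$.

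Suppose that $z^1,\dots,z^N$ share the pair $(P,O)$ and that $f(z^1)<\dots<f(z^N)$. Choose positive $\eta$, $D$ and $\varepsilon$ such that

$$f_l(z^{i+1})-f_l(z^i)>\eta\ \text{ for all }i,l,\qquad \operatorname{diam}\{z^1,\dots,z^N\}<D,\qquad n\varepsilon D<\eta.$$

Select a term $x^i$ of the sequence converging to $z^i$, in the order $i=N,N-1,\dots,1$. By going far enough along each sequence, we ensure that:

- each $x^i$ satisfies (1);
- the first two inequalities above hold with $x^i$ in place of $z^i$;
- $G_j(x^1)^2\le\dots\le G_j(x^N)^2$ for all $j\in P$.

Theorem 3.1 gives a piecewise $C^1$ path in $Z_{\theta,\varepsilon}$. Let $x(t)$ be its first component. Along it, every $f_l$ increases by more than $\eta$, and $G_j^2$ is nondecreasing for $j\in P$. The coordinates of $x(t)$ are monotone, so its length is at most $nD$.

At a point of differentiability, take multipliers as in (1). Then $\nu_j(G_j\circ x)'\ge0$ for $j\in P$, and this product vanishes for $j\notin P$. For a slowest index $l$, we obtain

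$$(f_l\circ x)'\le\sum_{l'}\lambda_{l'}(f_{l'}\circ x)'=\langle\nabla L,x'\rangle-\sum_j\nu_j(G_j\circ x)'\le\varepsilon\|x'\|.$$

Integration gives $\eta<n\varepsilon D$, a contradiction. □

In particular, a procedure that repeatedly replaces such a point by another that strictly dominates it stops after at most $N-1$ replacements. The theorem also covers KKT points, which satisfy (SGN) with constant sequences.

We now turn to complementarity, where we can work at finite tolerance.

**Definition 4.1** Let $\varepsilon,\delta\ge0$. A point $x\in\mathbb R^n$, not necessarily feasible, is an *$(\varepsilon,\delta)$-KKT point* iff there are $\lambda\in\Delta$ and $\nu\in\mathbb R^m_+\times\mathbb R^r$ such that

$$\|\nabla L(x,\lambda,\nu)\|\le\varepsilon,\qquad\sum_j|\nu_jG_j(x)|\le\delta.$$

Suppose for a moment that $f$ and $g$ are convex and $h$ is affine. The computation in the proof of [3, Theorem 3.2] shows that such a point satisfies

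$$\min_l\,\big(f_l(x)-f_l(\hat x)\big)\le\varepsilon\|x-\hat x\|+\delta\qquad\text{for all }\hat x\in S.\tag{2}$$

To find a nonconvex counterpart of (2), we need an estimate for logarithmic derivatives. Estimates of this kind for polynomials go back to Macintyre and Fuchs [16].

**Lemma 4.1** *Assume that the structure is polynomially bounded, and let $(\varphi_a)$ be a definable family of $C^1$ functions on open intervals. There is $C_0$ such that, for all $a$ and $R>0$, the set*

$$E_{a,R}:=\{t:\varphi_a(t)\ne0,\ |\varphi_a'(t)|\ge R\,|\varphi_a(t)|\}$$

*has Lebesgue measure at most $C_0/R$.*

*Proof* The sets $E_{a,R}$ have boundedly many components. So it suffices to bound $R(t'-t)$ over all intervals $[t,t']\subset E_{a,R}$. On such an interval $\varphi_a'/\varphi_a$ has constant sign, and therefore

$$\max\left\{\left|\frac{\varphi_a(t')}{\varphi_a(t)}\right|,\left|\frac{\varphi_a(t)}{\varphi_a(t')}\right|\right\}\ge e^{R(t'-t)}.\tag{3}$$

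If there were no bound, Proposition 2.1(iv) would select, definably in $s>0$, such a quadruple $(a,R,t,t')$ with $R(t'-t)\ge s$. The left side of (3) would then be a definable function of $s$ that is at least $e^s$. This is impossible. □

**Theorem 4.2** *Assume that the structure is polynomially bounded. For every definable family of problems (MOP), there is an integer $N$ such that the following holds for each problem and all $\varepsilon,\delta,D\ge0$. If $x^1,\dots,x^k$ are $(\varepsilon,\delta)$-KKT points in a set of diameter at most $D$, and*

$$f_l(x^{i+1})-f_l(x^i)>\varepsilon D+\delta\qquad\text{for all }i<k\text{ and all }l,\tag{4}$$

*then $k\le N$.*

*Consequently, every set of $(\varepsilon,\delta)$-KKT points of diameter at most $D$ splits into at most $N$ classes, such that any two points $x,\hat x$ in one class satisfy*

$$\min_l\,\big(f_l(x)-f_l(\hat x)\big)\le\varepsilon D+\delta.$$

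*Proof* Apply Theorem 3.1 to the definable family

$$Z_{\theta,\varepsilon,\delta}:=\big\{(x,\widehat{f(x)},G(x)):x\text{ is an }(\varepsilon,\delta)\text{-KKT point}\big\}\subset\mathbb R^q.$$

We obtain $N_0$ and $\mathcal A$, independent of $\theta$, $\varepsilon$ and $\delta$.

Consider $N_0$ such points in a set of diameter at most $D$, with $f_l(x^{i+1})-f_l(x^i)>\eta\ge0$ for all $i,l$. Take the path of Theorem 3.1 and a slowest index $l$. On one of the arcs of the path, $f_l$ increases by more than $\eta/(q+1)$. Parametrize this arc by $t=f_l\in[t_0,t_1]$. Its first component $x(t)$ is $C^1$ and has length at most $nD$. Moreover, $(f_{l'}\circ x)'\ge1$ for every $l'$.

Put $\varphi_j:=G_j\circ x$, and let $J$ be the set of indices for which $\varphi_j$ is not constant. For $j\in J$, the function $\varphi_j$ has at most one zero. Its graph is a coordinate projection of a member of $\mathcal A$. Thus, on the interior of their intervals, all these functions belong to one definable family. Let $C_0$ be its constant in Lemma 4.1.

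For all but finitely many $t$, multipliers at $x(t)$ give

$$1\le\sum_{l'}\lambda_{l'}(f_{l'}\circ x)'\le\varepsilon\|x'\|+\sum_{j\in J}|\nu_j\varphi_j|\left|\frac{\varphi_j'}{\varphi_j}\right|\le\varepsilon\|x'\|+\delta\max_{j\in J}\left|\frac{\varphi'_j}{\varphi_j}\right|,$$

where an empty maximum is $0$. Hence one of the last two terms is at least $1/2$.

For the first term, this happens on a set of measure at most $2n\varepsilon D$, by the length bound. For the second, it happens on a set of measure at most $2(m+r)C_0\delta$, by Lemma 4.1 with $R=1/(2\delta)$; this set is empty if $\delta=0$. Therefore

$$\eta<(q+1)(t_1-t_0)\le C(\varepsilon D+\delta),\tag{5}$$

where $C$ is a positive integer that depends only on the family.

Now suppose that (4) holds with $k>CN_0$. Taking every $C$th point, we obtain $N_0$ points as above with $\eta=C(\varepsilon D+\delta)$. This contradicts (5), so $N:=CN_0$ works.

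For the last assertion, classify each point by the greatest length of a sequence in the given set that satisfies (4) and ends at that point. □

Thus, between approximate solutions, the convex estimate (2) survives in the form $\varepsilon D+\delta$ within each of a bounded number of classes.

The order of this threshold cannot be lowered. For $f(x)=\varepsilon x$, all points of $[0,D]$ are $(\varepsilon,0)$-KKT points. For $f(x)=x$ and $g(x)=-x$, all points of $[0,\delta]$ are $(0,\delta)$-KKT points.

**Corollary 4.1** *Under the assumptions of Theorem 4.2, the set of AKKT points satisfying (CVG) has height at most $N$.*

*Proof* Given a chain of such points, take $D$ larger than its diameter. Choose $\varepsilon,\delta>0$ such that $\varepsilon D+\delta$ is smaller than all its gaps. Sufficiently late terms of the defining sequences are $(\varepsilon,\delta)$-KKT points that satisfy (4) and form a set of diameter at most $D$. □

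The next two examples show that the assumptions cannot be dropped. In both, $n=2$, all objectives equal $x_2$, and $S=\{x_1=0\}$. The constraints of the first one come from [2].

**Example 4.1** Let $h=(x_1,x_1x_2)$. For $x^0=(0,a)$, take $x^k=(1/k,a)$ and $\tau^k=(ka,-k)$. Then

$$\nabla L(x^k,\lambda,\tau^k)=0,\qquad\langle\tau^k,h(x^k)\rangle=0,\qquad f(x^k)=f(x^0).$$

Every feasible point is therefore an AKKT point satisfying (E2) and (SCZ), and the height is infinite.

**Example 4.2** Let $h_1=\exp(-1/x_1^2)$ and $h_2=\exp(-(2+x_2^2)/x_1^2)$, both extended by zero at $x_1=0$. These functions are $C^\infty$. For $x^0=(0,a)$ with $a>0$, take $x^k=(1/k,a)$. At this point,

$$\nabla\log h_1=(2k^3,0),\qquad\nabla\log h_2=\big(2(2+a^2)k^3,\,-2ak^2\big).$$

Define $\tau^k$ by

$$\tau_2^kh_2(x^k)=\frac1{2ak^2},\qquad\tau_1^kh_1(x^k)=-\frac{2+a^2}{2ak^2}.$$

Then $\nabla L(x^k,\lambda,\tau^k)=0$. Both products tend to zero, their sum is negative, and $f(x^k)=f(x^0)$. So (CVG), (SCZ) and (E2) hold, and the height is again infinite.

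We can now settle the question for all the side conditions of [3].

**Theorem 4.3** *Let $\mathcal C$ be any subset of the five side conditions. The following statements are equivalent.*

(a) *For every definable problem (MOP), the AKKT points with sequences satisfying all conditions in $\mathcal C$ form a set of finite height.*

(b) *Either $\mathcal C$ contains (E1) or (SGN), or $\mathcal C$ contains (CVG) and the structure is polynomially bounded.*

*Proof* Theorem 4.1 and Corollary 4.1 show that (b) implies (a). Suppose that (b) fails. If $\mathcal C$ does not contain (CVG), Example 4.1 contradicts (a). If it does, the structure is not polynomially bounded. Then Example 4.2 is definable by Proposition 2.1(v), and it contradicts (a). □

Finally, we estimate how the bounds grow with the numbers of objectives and constraints.

**Theorem 4.4** *If all the data of (MOP) are polynomials of degree at most $d$, then in Theorems 4.1 and 4.2 and in Corollary 4.1 one can take*

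$$N\le C(n,d)\,p\,(p+m+r)^n,$$

*where $C(n,d)$ depends only on $n$ and $d$.*

*Proof* Fix $x$ and $(\lambda,\nu)$. Consider all $(\lambda',\nu')$ such that $\lambda'\in\Delta$, each $\nu'_j$ is zero or has the sign of $\nu_j$, and $\nabla L(x,\lambda',\nu')=\nabla L(x,\lambda,\nu)$. Minimize $\sum_j|\nu_j'G_j(x)|$ over this set.

In the variables $\lambda'_l$ and $|\nu'_j|$, this is a feasible and bounded linear program in standard form with $n+1$ equations. It has a solution with at most $n+1$ nonzero entries, at least one of which belongs to $\lambda'$. Passing to this solution preserves Definitions 2.1 and 4.1, as well as (SGN) and (CVG). For an AKKT point, we then take a subsequence along which the support is constant.

Each point under consideration is thus a point of the same kind for a subproblem with at most $n+1$ functions in all. There are at most $p(p+m+r)^n$ such subproblems. They belong to finitely many semialgebraic families determined by $n$ and $d$.

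In a chain, the points assigned to one subproblem form a chain for that subproblem, and (4) is also inherited. So there are at most $C(n,d)$ of them. □

**Example 4.3** Let $m=nk$, and impose the quadratic constraints

$$(x_i-a+1)(a-x_i)\le0,\qquad i=1,\dots,n,\quad a=1,\dots,k.$$

Let all objectives equal $\sum_i(k+1)^{i-1}x_i$. The points of $\{1,\dots,k\}^n$ are KKT points with distinct values, so the height is at least $(m/n)^n$. For fixed $n$, $p$, $r$ and $d\ge2$, the growth in $m$ given by Theorem 4.4 is therefore exact.

Dependence on $p$ is also unavoidable. For the unconstrained objectives $f_l(x)=(x-l)^3$ on $\mathbb R$, the KKT points $1,\dots,p$ form a chain.

## 5 Conclusions

For definable $C^1$ problems, the sufficiency theorem of convex multiobjective programming has a nonconvex counterpart: AKKT points satisfying the sign condition form finitely many nondominated layers. Complementarity gives the same conclusion for all definable problems precisely when the structure is polynomially bounded. Conditions (E2) and (SCZ), even together, do not give it for quadratic constraints. For local efficient solutions, the corresponding finiteness holds for arbitrary definable data and, among semialgebraic ordering cones as in Theorem 3.3, for the polyhedral ones only.

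Several questions remain open. Our use of the Erdős–Szekeres theorem produces very large constants, and it would be useful to know whether $C(n,d)$ can be taken singly exponential in $n$. For unconstrained problems with fixed $n$ and $d\ge3$, the growth in $p$ lies between the orders $p$ and $p^{n+1}$, and we have not determined it. It would also be of interest to extend Sect. 4 to the locally Lipschitz AKKT conditions of [4].
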